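\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Hess}{\mathrm{Hess}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Derivation of Low Dimensional Spectra\\ in the Deep Unconstrained Feature Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hessian of a trained $K$-class classifier typically has about $K^2$ eigenvalues that stand apart from a bulk near zero. Garrod and Keating explained this in the deep linear unconstrained feature model (UFM): at every global optimum, each layer-wise Hessian is an explicit multiple of the projection onto the span of Kronecker products of class means. Their proof quotes a classification of the global optima, which holds most of the difficulty. We give a proof of about one page, under the same hypotheses, that includes this classification. The first-order conditions tie every layer to the powers of a single $K\times K$ matrix, and the triangle inequality in its eigenbasis forces that matrix to be scalar. The companion results on gradients, weights, the full Hessian and ReLU layers then take a few lines each.
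\end{abstract}

\section{Introduction}

The spectra of trained classifiers reflect the number of classes $K$. Hessians have $K$ large outliers \citep{sagun} and roughly $K^2$ outliers in total \citep{papyan}, while gradients concentrate in the leading eigenspace \citep{gurari}. The features of these networks also become very regular. Samples from one class merge, and the class means arrange themselves symmetrically. This is neural collapse \citep{phd}, and its multi-layer form is deep neural collapse (DNC).

\citet{gk} derived the first phenomenon from the second in the deep UFM. Their main result (Theorem 3.1 there) gives all eigenvalues and eigenvectors of the layer-wise Hessian at a global optimum of the linear model. The Hessian calculation is short once the optima are known. To describe the optima, however, they use the DNC theorem of \citet{dang}, a system of aligned singular value decompositions (SVDs) for all layers \citep{gk2}, and a reformulation of the loss by a Schatten quasi-norm. We show that all three can be dispensed with.

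\subsection{Contributions}

\textbf{One Identity Controls Every Layer.} Let $H_l$ be the features entering layer $l$, let $A_l$ be the product of the weights from that layer onward, and let $Z$ be the output. At any critical point there is a $K\times K$ matrix $B$ with $H_lZ^T=A_l^TB^l$ for all $l$. The proof is a one-line induction. At the output, the identity expresses the regularizer through $Z$. At the hidden layers, it aligns weights with features.

\textbf{A Self-Contained Proof of the Hessian Theorem.} We obtain the theorem for every global optimum and for the whole original range of regularization. Beyond one-variable calculus, the proof uses the spectral theorem for $B$ and the triangle inequality for vectors. It consists of App.~\ref{app:main} and the scalar Lemma~\ref{lem:scalar}.

\textbf{The Companion Results Follow.} We also recover the other theorems in Sections 3 and 4 of \citet{gk}. For the joint Hessian of the weight layers, we replace their small-regularization limit by an explicit bound.

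\subsection{Related Works}

The UFM is due to \citet{mixon}. Its optima under mean squared error were found for one and two layers by \citet{tirer}, and for linear layers of any depth by \citet{dang}, who first obtained the regularization threshold used here. The linear model is a case of regularized deep matrix factorization. For that problem, \citet{chen} describe all critical points through aligned SVDs. \citet{kamber} pass to the Schatten quasi-norm and show that the singular vectors of an optimal product align with those of the target. These last two works allow arbitrary targets. Either gives another route to the Hessian theorem, but one must still align the product with the target and then the layers with one another. In our proof these two tasks reduce to the triangle inequality and a substitution in the identity above.

Several ingredients are borrowed. Multiplying the first-order conditions by a weight matrix is the usual way to derive the balancedness relation $W_lW_l^T=W_{l+1}^TW_{l+1}$ \citep{chen}, whose gradient-flow version appears in \citet{arora} and \citet{du}; \citet{fact} use the same device for nonlinear networks. Our identity could also be deduced from balancedness, and its special case $ZZ^T=(W_LW_L^T)^{L+1}$ is well known in that setting. The reduction to one scalar variable goes back to \citet{tirer} and \citet{dang}, and our analysis of the scalar function is essentially that of \citet{kamber}. Our use of the triangle inequality is an elementary case of the inequality of \citet{mirsky}. The Kronecker form of the Hessian is standard \citep{singh}. What we contribute is the short argument assembled from these ideas. A different account of Hessian outliers, based on symmetry breaking, is developed by \citet{arjevani}.

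\section{Background}

There are $K$ classes with $n$ samples each, ordered by class. The label matrix is $Y=I_K\otimes 1_n^T$, so that $YY^T=nI_K$. We write $\hat v=v/\|v\|_2$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

\textbf{The Deep Linear UFM:} Fix $L\ge2$ and $d\ge K$. The variables are the features $H_1\in\R^{d\times Kn}$ and the weights $W_1,\dots,W_{L-1}\in\R^{d\times d}$ and $W_L\in\R^{K\times d}$. Writing $W_0=H_1$, the loss is
\begin{equation}\label{eq:loss}
\Loss=\frac{1}{2Kn}\|Z-Y\|_F^2+\frac{\lambda}{2}\sum_{l=0}^L\|W_l\|_F^2,\qquad Z=W_L\cdots W_0 .
\end{equation}
We call the first term the fit term. The loss is continuous and coercive, so global optima exist. Throughout, we assume the condition of \citet{dang} and \citet{gk}:
\begin{equation}\label{eq:reg}
0<(Kn\lambda^{L+1})^{1/L}<\frac{(L-1)^{(L-1)/L}}{KL^2}.
\end{equation}

\textbf{Features and Class Means:} Put $H_l=W_{l-1}\cdots W_0$ and $A_l=W_L\cdots W_l$, with $H_0=I_{Kn}$ and $A_{L+1}=I_K$. Then $A_lH_l=Z$ for $0\le l\le L+1$. For $l\geq1$, the column of $H_l$ belonging to sample $i$ of class $c$ is $h_{ic}^{(l)}$. The class means $\mu_c^{(l)}$ are the columns of $\bar H_l=H_lY^T/n$, and $\mu_G^{(l)}$ is their average.

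\textbf{Layer-wise Hessians and Gradients:} Let $w_l$ be $W_l$ flattened row by row. As in \citet{gk}, $\Hess_l$ and $\tilde g^{(l)}$ are the Hessian and gradient of the fit term with respect to $w_l$. Including the regularizer would add $\lambda I$ and $\lambda w_l$, respectively.

\section{Low Dimensional Spectra in the Deep Linear UFM}

All statements in this section concern an arbitrary global optimum of Eq.~\eqref{eq:loss}, with $d\ge K$ and $\lambda$ as in Eq.~\eqref{eq:reg}. They are due to \citet{gk}, apart from the explicit bounds in Theorem~\ref{thm:full}.

\subsection{Layer-wise Hessian Spectra}

We begin with the main theorem.

\begin{theorem}[Garrod and Keating, Theorem 3.1]\label{thm:main}
Let $C$ be the larger of the two positive solutions of
\begin{equation}\label{eq:C}
1=C+K\lambda n^{\frac1{L+1}}C^{-\frac{L-1}{L+1}},
\end{equation}
and set
\[
s=(C\sqrt n)^{\frac1{L+1}},\qquad \beta=\frac{s^{2L}}{Kn}=\frac1K\,n^{-\frac1{L+1}}C^{\frac{2L}{L+1}}.
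\]
At every global optimum and for every $1\le l\le L$, the class means $\mu_c^{(l)}$ are orthogonal with common norm $s^l/\sqrt n$, and
\[
\Hess_l=\beta\sum_{c,c'=1}^K\nu_{cc'}^{(l)}\nu_{cc'}^{(l)T},\qquad \nu_{cc'}^{(l)}=\hat\mu_c^{(l+1)}\otimes\hat\mu_{c'}^{(l)}.
\]
The vectors $\nu_{cc'}^{(l)}$ are orthonormal. Thus $\Hess_l$ has rank $K^2$, and these vectors are eigenvectors for its only nonzero eigenvalue $\beta$.
\end{theorem}

The proof is in App.~\ref{app:main}. The matrix $B$ there is the rescaled correlation between the residual $Y-Z$ and the output $Z$. Since $Y^T$ stretches all directions equally, we are free to compare $Z$ with $Y$ in an eigenbasis of $B$. This is why no singular vectors need to be matched, and why rank-deficient critical points need no separate treatment.

\subsection{Cross-Class Structure}

Let $v_{icc'}=A_{l+1}^Te_{c'}\otimes h_{ic}^{(l)}$, where $e_{c'}$ is a standard basis vector of $\R^K$. Let $v_{cc'}$ be its average over $i$, and let $v_c$ be the average of $v_{cc'}$ over $c'$. Abbreviating $[v]=vv^T$, the components of the decomposition of \citet{papyan} are
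\[
G_{\rm class}=\sum_c[v_c],\qquad G_{\rm cross}=\frac1K\sum_{c,c'}[v_{cc'}-v_c],\qquad G_{\rm within}=\frac1{Kn}\sum_{i,c,c'}[v_{icc'}-v_{cc'}].
\]

\begin{theorem}[Garrod and Keating, Theorem 3.2]\label{thm:cross}
For $1\le l\le L$ we have $G_{\rm within}=0$ and $\Hess_l=G_{\rm class}+G_{\rm cross}$. The two summands are $\beta$ times the orthogonal projections onto
\[
\operatorname{span}\{\mu_G^{(l+1)}\otimes\mu_c^{(l)}\}_{c}\qquad\text{and}\qquad\operatorname{span}\{(\mu_1^{(l+1)}-\mu_{c'}^{(l+1)})\otimes\mu_c^{(l)}\}_{c,\,c'\ge2},
\]
respectively. These spaces are mutually orthogonal and have dimensions $K$ and $K(K-1)$.
\end{theorem}

The proof is in App.~\ref{app:cross}.

\subsection{Gradient Alignment and Weight Spectra}

\begin{theorem}[Garrod and Keating, Theorems 3.3 and 3.4]\label{thm:weights}
For $1\le l\le L$,
\[
W_l=s\sum_{c}\hat\mu_c^{(l+1)}\hat\mu_c^{(l)T},\qquad \tilde g^{(l)}=-\lambda s\sum_c\nu_{cc}^{(l)},\qquad\text{and}\qquad s=\frac{1-C}{K\lambda}(\sqrt n)^{-\frac1{L+1}}C^{\frac L{L+1}}.
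\]
\end{theorem}

So $W_l$ has $K$ equal nonzero singular values, and the gradient involves only $K$ of the $K^2$ eigenvectors in Theorem~\ref{thm:main}. The proof is in App.~\ref{app:weights}.

\subsection{The Full Hessian Spectrum}

Let $\Hess_{L,L}$ be the Hessian of the fit term with respect to $W_1,\dots,W_L$ jointly. For a symmetric matrix $M\neq0$, let $\hat\lambda_i(M)$ be the $i$th largest eigenvalue of $M/\|M\|_F$.

\begin{theorem}[Garrod and Keating, Theorems 3.5 and 3.6, with explicit bounds]\label{thm:full}
\leavevmode
\begin{enumerate}
\item[(i)] We have $\Hess_{L,L}=G+E$, where $G$ has rank $K^2$ with all nonzero eigenvalues equal to $L\beta$, and $\|E\|_{\op}\le(L-1)\lambda<\beta$.
\item[(ii)] Suppose $H_1$ is produced by a network with a fixed number $\bar L$ of layers, and let $\Hess(\theta)$ be the Hessian of the fit term in all $\bar L+L$ layers. Let $L\to\infty$ with Eq.~\eqref{eq:reg} in force, and assume that the blocks of $\Hess(\theta)$, one for each pair of layers, have Frobenius norms of uniformly the same order. Then $\hat\lambda_i(\Hess(\theta))-\hat\lambda_i(\Hess_{L,L})=O(L^{-1/2})$ for $i\le K^2$, and $\hat\lambda_i(\Hess(\theta))=O(L^{-1/2})$ for $i>K^2$.
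\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:full}. By part (i), exactly $K^2$ outliers separate from the bulk for every admissible $\lambda$.

\section{Low Dimensional Structure in the Deep ReLU UFM}

The ReLU model has the loss in Eq.~\eqref{eq:loss}, but now $H_{l+1}=W_l\Lambda_l$ and $Z=H_{L+1}$. Here $\Lambda_1=H_1$, and $\Lambda_l=\sigma(H_l)$ for $2\le l\le L$, with $\sigma(x)=\max(x,0)$. DNC need not be globally optimal in this model \citep{sukenik}, so \citet{gk} optimize over the collapsed configurations. These are the points where $Z=tY$ for some $t\ge0$ and, for $1\le l\le L$:
\begin{itemize}
\item \textbf{DNC1:} $H_l=\bar H_lY$ and $\Lambda_l=\bar\Lambda_lY$, where $\bar\Lambda_l=\Lambda_lY^T/n$.
\item \textbf{DNC2:} $\bar H_l^T\bar H_l$ and $\bar\Lambda_l^T\bar\Lambda_l$ are multiples of $I_K$.
\item \textbf{DNC3:} The rows of $W_l$ lie in the column space of $\bar H_l$.
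\end{itemize}

\begin{theorem}[Garrod and Keating, Theorems 4.1 and 4.3]\label{thm:relu}
Assume $d\ge K$ and Eq.~\eqref{eq:reg}. The collapsed configurations of least ReLU loss are exactly the global optima of the linear model for which $H_2,\dots,H_L$ are entrywise nonnegative. The conclusions of Theorems \ref{thm:main}--\ref{thm:weights} hold at these points, when derivatives are computed by the chain rule with the conventions $\sigma'(0)=1$ and $\sigma''=0$.
\end{theorem}

The proof is in App.~\ref{app:relu}.

\section{Concluding Remarks}

Deep neural collapse in the linear UFM, and with it the Hessian spectrum, follows from the identity $H_lZ^T=A_l^TB^l$ and the minimization of one scalar function. The identity itself holds for any differentiable fit term, so it may help with other losses.

\textbf{Limitations:} Our use of the triangle inequality relies on $YY^T=nI_K$, that is, on balanced classes. The block-size hypothesis in Theorem~\ref{thm:full}(ii) and the derivative conventions in Theorem~\ref{thm:relu} are inherited from \citet{gk}. We do not revisit their appendix results on cross-entropy, gradient covariances and backpropagated errors.

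\appendix

\section{Deep Linear UFM Proofs}

Define
\[
\phi(t)=(1-t)^2+(L+1)K\lambda\,(nt^2)^{\frac1{L+1}},\qquad t\ge0 .
\]
Lemma~\ref{lem:scalar}, at the end of this appendix, shows that $C$ is the unique minimizer of $\phi$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix a global optimum, and set
\[
R=\frac{Y-Z}{Kn\lambda},\qquad B=RZ^T\in\R^{K\times K}.
\]

\textbf{Step 1: The identity.} Since $Z=A_{l+1}W_lH_l$, the condition $\nabla_{W_l}\Loss=0$ reads
\begin{equation}\label{eq:stat}
W_l=A_{l+1}^TRH_l^T,\qquad 0\le l\le L.
\end{equation}
Multiplying on the right by $A_l^T$ gives $W_lA_l^T=A_{l+1}^TB$. Start from $H_0Z^T=A_0^T$ and multiply on the left by $W_0,W_1,\dots$ in turn. This yields
\begin{equation}\label{eq:key}
H_lZ^T=A_l^TB^l,\qquad 0\le l\le L+1.
\end{equation}
The last cases of these two identities are $W_LW_L^T=B$ and $ZZ^T=B^{L+1}$. In particular, $B$ is symmetric and positive semidefinite. Taking the inner product of Eq.~\eqref{eq:stat} with $W_l$ also gives $\|W_l\|_F^2=\langle R,Z\rangle=\operatorname{tr}B$ for every $l$.

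\textbf{Step 2: The matrix $B$ is scalar.} Let $u_1,\dots,u_K$ be an orthonormal eigenbasis of $B$, with eigenvalues $b_j\ge0$, and put $t_j=\|Z^Tu_j\|_2/\sqrt n$. Then $nt_j^2=b_j^{L+1}$, while $\|Y^Tu_j\|_2=\sqrt n$. By the triangle inequality,
\begin{equation}\label{eq:lower}
2\Loss=\frac1K\sum_{j=1}^K\Big(\frac1n\|Z^Tu_j-Y^Tu_j\|_2^2+(L+1)K\lambda b_j\Big)\ \ge\ \frac1K\sum_{j=1}^K\phi(t_j)\ \ge\ \phi(C).
\end{equation}
The value $\phi(C)$ is attained. Indeed, let $J\in\R^{d\times K}$ consist of the first $K$ columns of $I_d$, and take the $L+1$ factors to be
\begin{equation}\label{eq:example}
sJ^T,\quad sJJ^T,\quad\dots,\quad sJJ^T,\quad sJY/\sqrt n .
\end{equation}
Their product is $CY$, and each has squared Frobenius norm $Ks^2$, so twice their loss is $\phi(C)$.

Both inequalities in Eq.~\eqref{eq:lower} are therefore equalities at our optimum. The second forces $t_j=C$ for all $j$. The first then forces the nonzero vectors $Z^Tu_j$ and $Y^Tu_j$ to point in the same direction. Hence $Z^Tu_j=CY^Tu_j$ and $b_j=s^2$ for all $j$, that is,
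\[
Z=CY,\qquad B=s^2I_K .
\]

\textbf{Step 3: The Hessian.} For $1\le l\le L+1$ put $Q_l=\sqrt n\,s^{-l}\bar H_l$. Eq.~\eqref{eq:key} now says $Cn\bar H_l=s^{2l}A_l^T$. As $C\sqrt n=s^{L+1}$, this is
\[
A_l=s^{L+1-l}Q_l^T .
\]
Substituting into $A_l\bar H_l=ZY^T/n=CI_K$ gives $Q_l^TQ_l=I_K$. So the class means are orthogonal with norm $s^l/\sqrt n$, and the columns of $Q_l$ are the $\hat\mu_c^{(l)}$.

Since $R$ is a multiple of $Y$, the columns of $H_1=A_1^TR$ are constant within each class (this is Eq.~\eqref{eq:stat} for $l=0$). The same then holds for every later $H_l$, so
\[
H_l=\bar H_lY=s^lQ_lY/\sqrt n .
\]
Finally, the flattening of $Z$ is $(A_{l+1}\otimes H_l^T)w_l$. The fit term is thus quadratic in $w_l$, with Hessian
\[
\Hess_l=\frac1{Kn}\,A_{l+1}^TA_{l+1}\otimes H_lH_l^T=\frac{s^{2L}}{Kn}\,Q_{l+1}Q_{l+1}^T\otimes Q_lQ_l^T=\beta N_lN_l^T,
\]
where $N_l=Q_{l+1}\otimes Q_l$. The columns of $N_l$ are the orthonormal vectors $\nu_{cc'}^{(l)}$. \qed

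\subsection{Proof of Theorem \ref{thm:cross}}\label{app:cross}

By Step 3, $v_{icc'}=\sqrt{K\beta}\,N_l(e_{c'}\otimes e_c)$. This does not depend on $i$, so $G_{\rm within}=0$. With $P=1_K1_K^T/K$, averaging over $c'$ replaces $e_{c'}$ by $Pe_{c'}=1_K/K$. Therefore
\[
G_{\rm class}=\beta N_l(P\otimes I_K)N_l^T,\qquad G_{\rm cross}=\beta N_l\big((I_K-P)\otimes I_K\big)N_l^T .
\]
The matrix $N_l$ is an isometry. The complementary orthogonal projections $P$ and $I_K-P$ have ranges spanned by $1_K$ and by the $K-1$ vectors $e_1-e_{c'}$, respectively. All the claims follow. \qed

\subsection{Proof of Theorem \ref{thm:weights}}\label{app:weights}

We have $R=\rho Y$ with $\rho=(1-C)/(Kn\lambda)$. The relation $RZ^T=s^2I_K$ gives $\rho Cn=s^2$, or
\begin{equation}\label{eq:rho}
\rho\sqrt n=s^{1-L}.
\end{equation}
This rearranges to the stated formula for $s$. By Eq.~\eqref{eq:stat} and Step 3, $W_l=\rho\sqrt n\,s^LQ_{l+1}Q_l^T=sQ_{l+1}Q_l^T$. Stationarity gives $\tilde g^{(l)}=-\lambda w_l$. \qed

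\subsection{Proof of Theorem \ref{thm:full}}\label{app:full}

(i) The second derivative of the fit term in the direction $(X_1,\dots,X_L)$ is
\[
\frac1{Kn}\Big\|\sum_lA_{l+1}X_lH_l\Big\|_F^2-2\lambda\sum_{l<r}\big\langle A_{r+1}^TRH_l^T,\ X_rW_{r-1}\cdots W_{l+1}X_l\big\rangle .
\]
Let $G$ and $E$ be the symmetric matrices of these two quadratic forms. By Step 3, the first form equals $\beta\|\sum_lQ_{l+1}^TX_lQ_l\|_F^2$. So $G=\beta NN^T$, where $N$ stacks $N_1,\dots,N_L$ vertically. Since $N^TN=LI_{K^2}$, the matrix $G$ has the stated spectrum.

By Step 3, Eq.~\eqref{eq:rho} and Theorem~\ref{thm:weights}, we have $\|A_{r+1}^TRH_l^T\|_{\op}\le s^{l+1-r}$ and $\|W_{r-1}\cdots W_{l+1}\|_{\op}\le s^{r-l-1}$. The second form is therefore bounded in absolute value by
\[
2\lambda\sum_{l<r}\|X_l\|_F\|X_r\|_F\le(L-1)\lambda\sum_l\|X_l\|_F^2 .
\]
Eq.~\eqref{eq:rho} also gives $\lambda/\beta=(1-C)/C$. This is less than $1/(L-1)$, because $C>(L-1)/L$ by Lemma~\ref{lem:scalar}.

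(ii) As in \citet{gk}, we use Weyl's inequality: a symmetric perturbation moves the $i$th largest eigenvalue of a symmetric matrix by at most the operator norm of the perturbation. Write $\Hess(\theta)=M+\Delta$, where $M$ is $\Hess_{L,L}$ padded with zeros. By (i), the top $K^2$ eigenvalues of $M$ are those of $\Hess_{L,L}$ and are at least $(L-1)\beta$. The others are at most $\beta$ in absolute value. Hence $\|M\|_F\ge(L-1)\beta$, and $|\hat\lambda_i(M)|\le1/(L-1)$ for $i>K^2$.

The block $\Hess_l$ has Frobenius norm $K\beta$, so by assumption every block has norm $O(\beta)$. As $\Delta$ consists of $\bar L^2+2\bar LL$ blocks, $\|\Delta\|_F=O(\beta\sqrt L)$. The normalized versions of $M+\Delta$ and $M$ thus differ in Frobenius norm by at most $2\|\Delta\|_F/\|M\|_F=O(L^{-1/2})$. A second use of Weyl's inequality finishes the proof. \qed

\subsection{Supporting Lemma}

\begin{lemma}\label{lem:scalar}
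Under Eq.~\eqref{eq:reg}, Eq.~\eqref{eq:C} has exactly two positive solutions. The larger one, $C$, exceeds $(L-1)/L$ and is the unique minimizer of $\phi$ on $[0,\infty)$.
\end{lemma}

\textbf{Proof:} Put $\kappa=K\lambda n^{1/(L+1)}$, $a=\frac{L-1}{L+1}$ and $\tau=\frac{L-1}L$. Then
\[
\phi(t)=(1-t)^2+(L+1)\kappa t^{1-a},\qquad \tfrac12\phi'(t)=t+\kappa t^{-a}-1,
\]
so Eq.~\eqref{eq:C} is the equation $\phi'=0$. Eq.~\eqref{eq:reg} says $\kappa^{L+1}<(L-1)^{L-1}/L^{2L}$, that is, $\kappa<\tau^a/L$. Consequently
\[
\phi'(\tau)<0,\qquad \phi(\tau)<\frac1{L^2}+\frac{(L+1)\tau}{L}=1=\phi(0).
\]
The function $\phi'$ is strictly convex and tends to $+\infty$ at both $0$ and $\infty$. It therefore has exactly two zeros, one on each side of $\tau$, and its signs are $+,-,+$. So $\phi$ can attain its minimum only at $0$ or at the larger zero $C$, and $\phi(\tau)<\phi(0)$ excludes $0$. \qed

\section{Deep ReLU UFM Proofs}

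\subsection{Proof of Theorem \ref{thm:relu}}\label{app:relu}

Take a collapsed configuration, with $Z=tY$. By DNC1 and DNC2, $\|\Lambda_l\|_{\op}^2=\|\Lambda_l\|_F^2/K$. Hence, for $1\le l\le L$,
\[
\|H_{l+1}\|_F^2\le\frac{\|W_l\|_F^2}{K}\,\|\Lambda_l\|_F^2\le\frac{\|W_l\|_F^2}{K}\,\|H_l\|_F^2 .
\]
Chaining these bounds gives $nt^2\le\prod_{l=0}^L(\|W_l\|_F^2/K)$. The arithmetic--geometric mean inequality then gives $2\Loss\ge\phi(t)\ge\phi(C)$.

If $2\Loss=\phi(C)$, then $t=C>0$ and every bound in the chain is an equality between positive numbers. Thus $\|\Lambda_l\|_F=\|H_l\|_F$, which means $H_l\ge0$ entrywise for $2\le l\le L$. The linear model then has the same loss $\phi(C)/2$ at this point, and by Step 2 this is its minimum.

Conversely, take a linear optimum with $H_2,\dots,H_L\ge0$; Eq.~\eqref{eq:example} provides one. The activations act as the identity there, so its ReLU loss is $\phi(C)/2$. It is collapsed by Steps 2 and 3 and Theorem~\ref{thm:weights}. This proves the first assertion.

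At such a point, every factor $\sigma'$ in the chain rule equals $1$ and every factor $\sigma''$ equals $0$. The features and derivatives therefore coincide with those of the linear model, and Theorems \ref{thm:main}--\ref{thm:weights} apply. \qed

\end{document}
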